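# A Short Analysis of Zeroth-Order Methods for Constrained Nonconvex Nonsmooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the main results of Liu, Chen, Luo and Low (2024) on minimizing a stochastic Lipschitz function over a convex set. We first replace their high-dimensional hardness construction by a countability argument, which works with probability one in every dimension. We then derive their four convergence theorems, with the same algorithms, stepsizes and rates, from one lemma that does not depend on the update rule. The proofs use only textbook facts.

## 1. Introduction

We study the problem

$$\min_{x\in\Omega}F(x):=\mathbb E_{\xi\sim\mathcal P}[f(x;\xi)],\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is compact and convex, each $f(\cdot;\xi)$ is Lipschitz, and only function values can be queried.

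Liu et al. (2024) introduced two Goldstein-type stationarity criteria for (1). We cite their results with the prefix L. Their main result is that projected gradient and Frank–Wolfe methods, with minibatch or variance-reduced estimators, meet these criteria at the rates in Table 1. It consists of Theorems L5.1, L5.3, L5.6 and L5.8 and their corollaries. The only other theorem in their main text, Theorem L4.7, says that the Clarke-type criteria admit no such guarantee. We prove all five.

*Table 1. Function query (FQO) complexities of Liu et al. (2024) and where they are recovered.*

| Method | Criterion | FQO | Original | This paper |
|---|---|---|---|---|
| MB-ZOSPGD | GGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | L5.1, L5.2 | 5.2, 5.3 |
| VR-ZOSPGD | GGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | L5.3, L5.4 | 5.2, 5.3 |
| MB-ZOSFW | GFWSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | L5.6, L5.7 | 5.4, 5.5 |
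| VR-ZOSFW | GFWSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | L5.8, L5.9 | 5.4, 5.5 |

The proofs are simpler in three ways.

- **One descent argument replaces four.** We average over time before using the update rule. A single number, the root-mean-square step length, then controls both the progress and the error at the output. Each method needs only a few further lines. The epoch-by-epoch descent, the separate error analysis for the output, and the extra assumption $d\ge4c^2$ in the proof of Theorem L5.3 all disappear.
- **No concentration of measure is needed.** The original imports the second-moment bound for the estimator. We obtain it by integrating along half a great circle.
- **Hardness follows from countability.** The original imports a recursive one-dimensional construction and a high-dimensional probability estimate. We use one supremum of cones and neither of those tools.

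**Paper Organization** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the hardness theorem, Section 5 states the convergence theorems, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Works

### 2.1. Unconstrained Problems

Zhang et al. (2020) showed that approximate Clarke stationarity is intractable and analyzed Goldstein stationarity instead. The idea of hiding the exact minimizer of a function that is steep everywhere else appears in Kornowski & Shamir (2022a), on which Theorem L4.7 rests. Intractability for convex functions is due to Kornowski & Shamir (2022b). We are not aware of an earlier use of our countability argument for this purpose.

The smoothing facts in Lemma 3.3 are known. Unbiasedness is due to Flaxman et al. (2005), the smoothness bound appears in Duchi et al. (2012), and the Goldstein inclusion is due to Lin et al. (2022). Shamir (2017) and Lin et al. (2022) bound the second moment by concentration, and Akhavan et al. (2022) use a Poincaré-type inequality for a related estimator. Our half-circle proof adapts the rotation argument of Maurey and Pisier (Pisier, 1986).

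The recursive estimator and its variance recursion come from Nguyen et al. (2017) and Fang et al. (2018). Chen et al. (2023) applied them to smoothed Lipschitz functions.

### 2.2. Constrained Problems

**Direct Analyses** The one-step inequalities we use are standard for projected methods (Ghadimi et al., 2016; Wang et al., 2019) and Frank–Wolfe methods (Reddi et al., 2016; Yurtsever et al., 2019). Nazykov et al. (2024) treat many estimators together for smooth Frank–Wolfe. The closest works are Liu et al. (2024) and its composite extension by Chen et al. (2025). Both analyze the four methods separately and quote the smoothing lemma. Our contribution to the upper bounds is a shorter route from these classical ingredients.

**Online-to-Nonconvex Conversion** Buzaglo & Kornowski (2026) reach the better query complexity $\widetilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ with different algorithms; see also Li et al. (2026) for composite problems. Buzaglo and Kornowski combine a conversion theorem and regret bounds with either a repetition scheme or an inner Frank–Wolfe solver. Their results do not imply the theorems considered here. In particular, their projection-free method makes order $\epsilon^{-5}$ linear optimization calls, compared with $\epsilon^{-2}$ below.

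## 3. Preliminaries

### 3.1. Problem Assumptions

The assumptions are those of Liu et al. (2024).

**Assumption 3.1.** The set $\Omega$ is compact and convex, and its diameter is at most $B$.

**Assumption 3.2.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb E[L(\xi)^2]\le G^2$.

An FQO call returns a value $f(x;\xi)$. A linear maximization oracle (LMO) call maximizes a linear function over $\Omega$. The Euclidean projection $\Pi$ onto $\Omega$ is nonexpansive and satisfies

$$\langle z-\Pi z,\;u-\Pi z\rangle\le0\qquad(z\in\mathbb R^d,\ u\in\Omega).\tag{2}$$

### 3.2. Background for Nonsmooth Analysis

Let $\partial F$ be the Clarke subdifferential and $\mathbb B(x,\delta)$ the closed ball. The subdifferential of Goldstein (1977) is the compact convex set

$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial F(y).$$

We use two facts from Clarke (1990, Section 2.2). First, $\nabla F(y)\in\partial F(y)$ wherever the gradient exists. Second, $\partial F$ is the usual subdifferential when $F$ is convex.

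### 3.3. Randomized Smoothing

Fix $\delta>0$. Let $u$ be uniform on the unit ball, and let $w$ be uniform on the unit sphere and independent of $\xi$. Define

$$F_\delta(x)=\mathbb E[F(x+\delta u)],\qquad \hat g(x)=\frac d{2\delta}\big(f(x+\delta w;\xi)-f(x-\delta w;\xi)\big)w.$$

**Lemma 3.3.** *For all $x,y\in\mathbb R^d$, with the same sample $(w,\xi)$ at both points, the following hold.*

*(a) $F_\delta$ is $G$-Lipschitz and differentiable, and $\mathbb E[\hat g(x)]=\nabla F_\delta(x)\in\partial_\delta F(x)$.*

*(b) $\mathbb E\|\hat g(x)-\hat g(y)\|^2\le(dG/\delta)^2\|x-y\|^2$, and $\nabla F_\delta$ is $(\sqrt d\,G/\delta)$-Lipschitz.*

*(c) $\mathbb E\|\hat g(x)\|^2\le5dG^2$.*

## 4. Approximate Stationarity under Constraints

### 4.1. Definitions of Approximate Stationarity

The gradient mapping and the Frank–Wolfe gap associated with a vector $g$ are

$$\mathcal G(x,g,\gamma)=\frac{x-\Pi(x-\gamma g)}\gamma,\qquad \mathcal W(x,g)=\max_{u\in\Omega}\langle g,x-u\rangle.$$

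**Definition 4.1** (Liu et al., 2024)**.** A point $x\in\Omega$ is a $(\gamma,\delta,\epsilon)$-generalized Goldstein stationary point (GGSP) if $\min_{g\in\partial_\delta F(x)}\|\mathcal G(x,g,\gamma)\|\le\epsilon$. It is a $(\delta,\epsilon)$-Goldstein Frank–Wolfe stationary point (GFWSP) if $\min_{g\in\partial_\delta F(x)}\mathcal W(x,g)\le\epsilon$. The Clarke versions, with $\delta=0$, are called $(\gamma,\epsilon)$-GCSP and $\epsilon$-CFWSP.

As in the original, a method *obtains* such a point if the relevant minimum has expectation at most $\epsilon$ at its output.

### 4.2. Hardness of the Clarke Criteria

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. An algorithm computes each iterate from a random seed and the answers at the earlier iterates.

**Theorem 4.2.** *Let $d\ge1$, $r>0$ and $\Omega\supseteq\mathbb B(0,1+r)$. For every algorithm with a local oracle, there is a convex $2$-Lipschitz function $f$ with $f(0)-\inf f\le2$ such that, with probability one,*

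$$\mathcal W(x_t,g)\ge r\quad\text{and}\quad\|\mathcal G(x_t,g,\gamma)\|\ge\frac r{r+2\gamma}$$

*for all $t\ge1$, all $g\in\partial f(x_t)$ and all $\gamma>0$.*

Theorem L4.7 asserts the lower bound $1/(4\sqrt2)$ for a $15/4$-Lipschitz function, over $T$ iterations, with probability $1-2Te^{-d/36}$. Its proof takes $\Omega=[-100,100]^d$ and $\gamma\le0.1$, so it follows from the case $r=99$. Some restriction on $\gamma$ is necessary, because $\|\mathcal G\|\le B/\gamma$ on $\Omega$.

## 5. Zeroth-Order Stochastic Methods

Every method starts at $x_0\in\Omega$, as the original proofs also require. It takes $T$ steps and returns $x_R$, where $R$ is independent of the run and uniform on $\{1,\dots,T\}$.

### 5.1. Zeroth-Order Gradient Estimators

Fix positive integers $b_1,b_2,q$. Iteration $t$ draws fresh independent copies $\hat g_i$ of $\hat g$ and sets

$$v_t=\begin{cases}\dfrac1{b_1}\displaystyle\sum_{i=1}^{b_1}\hat g_i(x_t),&q\mid t,\\[2ex] v_{t-1}+\dfrac1{b_2}\displaystyle\sum_{i=1}^{b_2}\big(\hat g_i(x_t)-\hat g_i(x_{t-1})\big),&\text{otherwise.}\end{cases}$$

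The analysis depends on the estimator only through

$$\sigma=G\sqrt{\frac{5d}{b_1}},\qquad\Lambda=\frac G\delta\left(\frac{\sqrt d}2+d\sqrt{\frac{q-1}{b_2}}\right).$$

The two options of Liu et al. (2024) are special cases, and we attach a dimension factor $\kappa$ to each.

- **Minibatch (MB):** $q=1$. With $\kappa=\sqrt d$, we have $\Lambda=\kappa G/(2\delta)$.
- **Variance-reduced (VR):** $b_2=q$. With $\kappa=d$, we have $\Lambda\le3\kappa G/(2\delta)$.

**Lemma 5.1.** *Let each $x_{t+1}\in\Omega$ be any measurable function of the samples drawn in iterations $0,\dots,t$. Put $v=v_{R-1}$, $s=x_R-x_{R-1}$ and $S=(\mathbb E\|s\|^2)^{1/2}$. Then*

$$\mathbb E\langle-v,s\rangle\le\frac{GB}T+S(\sigma+\Lambda S),\tag{3}$$

$$\mathbb E\|\nabla F_\delta(x_R)-v\|\le2(\sigma+\Lambda S).\tag{4}$$

### 5.2. Projection-Based Algorithms

The ZOSPGD method uses the update $x_{t+1}=\Pi(x_t-\gamma v_t)$.

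**Theorem 5.2.** *If $0<\gamma\Lambda\le3/4$, then ZOSPGD satisfies*

$$\mathbb E\|\mathcal G(x_R,\nabla F_\delta(x_R),\gamma)\|\le5\sqrt{\frac{GB}{\gamma T}}+12\sigma.$$

*This covers MB with $\gamma=\delta/(cG\sqrt d)$, for any absolute constant $c\ge1$, and VR with $\gamma=\delta/(2dG)$. In both cases the bound is*

$$\mathcal O\left(G\sqrt{\frac{\kappa B}{\delta T}}+G\sqrt{\frac d{b_1}}\right).\tag{5}$$

These two cases are Theorems L5.1 and L5.3. There, $c$ is an absolute constant for which $\nabla F_\delta$ is always $(c\sqrt d\,G/\delta)$-Lipschitz. The example $F(x)=|x|$ on the line shows that every such $c$ is at least $1$.

**Corollary 5.3.** *For $\epsilon\le G\min\{1,B/\delta\}$, ZOSPGD obtains a $(\gamma,\delta,\epsilon)$-GGSP with $\mathcal O(G^4Bd^{3/2}\delta^{-1}\epsilon^{-4})$ FQO calls under MB, and with $\mathcal O(G^3Bd^{3/2}\delta^{-1}\epsilon^{-3})$ under VR.*

The condition on $\epsilon$ serves only to absorb integer rounding, which the original counts omit. When $\delta\le B$, it excludes only accuracies that every feasible point already meets.

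### 5.3. Projection-Free Algorithms

The ZOSFW method takes $u_t\in\arg\max_{u\in\Omega}\langle-v_t,u\rangle$ and sets $x_{t+1}=x_t+\gamma(u_t-x_t)$.

**Theorem 5.4.** *If $0<\gamma\le1$, then ZOSFW satisfies*

$$\mathbb E\,\mathcal W(x_R,\nabla F_\delta(x_R))\le\frac{(1-\gamma)GB}{\gamma T}+3\gamma\Lambda B^2+3\sigma B.$$

*For MB or VR with $\gamma=\min\{1,\sqrt{\delta/(\kappa TB)}\}$, the bound is*

$$\mathcal O\left(GB\sqrt{\frac{\kappa B}{\delta T}}+GB\sqrt{\frac d{b_1}}\right).\tag{6}$$

These two cases are Theorems L5.6 and L5.8. The cap $\gamma\le1$ keeps the iterates feasible and is implicit in the original proofs.

**Corollary 5.5.** *For $\epsilon\le GB\min\{1,B/\delta\}$, ZOSFW obtains a $(\delta,\epsilon)$-GFWSP with $\mathcal O(\kappa G^2B^3\delta^{-1}\epsilon^{-2})$ LMO calls. It makes $\mathcal O(G^4B^5d^{3/2}\delta^{-1}\epsilon^{-4})$ FQO calls under MB, and $\mathcal O(G^3B^4d^{3/2}\delta^{-1}\epsilon^{-3})$ under VR.*

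## 6. Conclusion

The four convergence theorems of Liu et al. (2024) follow from one lemma about arbitrary feasible iterates, and their hardness theorem follows from countability. Since Lemma 5.1 does not depend on the update rule, it may also shorten the analysis of other feasible methods.

---

Appendix A proves the two lemmas, and Appendix B proves the hardness theorem. Appendices C and D treat the two update rules and do not use Appendix B.

## A. Supporting Lemmas

### A.1. Proof of Lemma 3.3

(a) The function $F$ is $G$-Lipschitz, and so is its average $F_\delta$. By Rademacher's theorem and dominated convergence, $F_\delta$ is differentiable with

$$\nabla F_\delta(x)=\mathbb E[\nabla F(x+\delta u)]=\frac d\delta\,\mathbb E[F(x+\delta w)w]=\mathbb E[\hat g(x)].$$

The second equality is the divergence theorem for Lipschitz functions, since the unit ball has area-to-volume ratio $d$. The third uses the symmetry $w\mapsto-w$. The vector $\nabla F(x+\delta u)$ lies almost surely in the compact convex set $\partial_\delta F(x)$, so its mean does too.

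(b) We have $\hat g(x)-\hat g(y)=Zw$ for a scalar $Z$ with $|Z|\le dL(\xi)\|x-y\|/\delta$. This gives the first claim. For a unit vector $e$, Cauchy–Schwarz and $\mathbb E\langle w,e\rangle^2=1/d$ give the second:

$$\langle\nabla F_\delta(x)-\nabla F_\delta(y),e\rangle=\mathbb E[Z\langle w,e\rangle]\le\frac{\sqrt d\,G}\delta\|x-y\|.$$

(c) Fix $\xi$ and write $L=L(\xi)$. The function

$$h(z)=\frac{f(x+\delta z;\xi)-f(x-\delta z;\xi)}{2\delta}$$

is odd and $L$-Lipschitz, and $\|\hat g(x)\|=d|h(w)|$. It suffices to show $\mathbb E[h(w)^2]\le5L^2/d$. This is clear for $d=1$, so let $d\ge2$. We may assume $h$ is smooth, because convolution with an even mollifier preserves both properties and approximates $h$ uniformly.

Let $(w,w')$ be a uniformly random orthonormal pair, and put $w_\alpha=w\cos\alpha+w'\sin\alpha$. For each $\alpha$, the pair $(w_\alpha,\dot w_\alpha)$ is again a uniformly random orthonormal pair. Given $w_\alpha$, the velocity $\dot w_\alpha$ is therefore uniform on the unit sphere of $w_\alpha^\perp$, so $\mathbb E\langle\nabla h(w_\alpha),\dot w_\alpha\rangle^2\le L^2/(d-1)$. Since $h(w_\pi)-h(w_0)=-2h(w)$, Cauchy–Schwarz gives

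$$4\,\mathbb E[h(w)^2]=\mathbb E\left(\int_0^\pi\langle\nabla h(w_\alpha),\dot w_\alpha\rangle\,d\alpha\right)^2\le\frac{\pi^2L^2}{d-1}\le\frac{20L^2}d.\qquad\square$$

### A.2. Proof of Lemma 5.1

Put

$$s_t=x_{t+1}-x_t,\qquad e_t=v_t-\nabla F_\delta(x_t),\qquad\rho_t=\|e_t\|+\frac{\sqrt d\,G}{2\delta}\|s_t\|.$$

If $q\mid t$, Lemma 3.3(a,c) gives $\mathbb E\|e_t\|^2\le\sigma^2$. Otherwise, condition on the samples drawn before iteration $t$. Then $e_t-e_{t-1}$ is a centered average of $b_2$ independent copies of $\hat g(x_t)-\hat g(x_{t-1})$, so Lemma 3.3(b) gives

$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{d^2G^2}{\delta^2b_2}\,\mathbb E\|s_{t-1}\|^2.$$

Unroll this back to the last multiple of $q$ and average over $0\le t<T$. Each step is counted at most $q-1$ times, so

$$\mathbb E\|e_{R-1}\|^2\le\sigma^2+\frac{(q-1)d^2G^2}{\delta^2b_2}S^2.$$

The triangle inequality in $L^2$ now gives $(\mathbb E\rho_{R-1}^2)^{1/2}\le\sigma+\Lambda S$.

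Because $\nabla F_\delta$ is $(\sqrt d\,G/\delta)$-Lipschitz,

$$\langle-v_t,s_t\rangle\le F_\delta(x_t)-F_\delta(x_{t+1})+\rho_t\|s_t\|,\qquad\|\nabla F_\delta(x_{t+1})-v_t\|\le2\rho_t.$$

Average both inequalities over $t$ and take expectations. The function values telescope, and $F_\delta(x_0)-F_\delta(x_T)\le GB$. Cauchy–Schwarz then yields (3) and (4). $\square$

## B. Hardness of the Clarke Criteria

### B.1. Proof of Theorem 4.2

**Step 1: choose a point that is never queried on a countable family.** Let $\mathcal H$ consist of all functions $\max_{n\le N}\varphi_n$, where $N\ge1$ and

$$\varphi_n(x)=\Big(1+\frac1n\Big)\Big(\|x-z_n\|-\frac1{n^2}\Big),\qquad z_1,\dots,z_N\in\mathbb Q^d.$$

Write $x_t^H$ for the $t$-th iterate on the objective $H$. The family $\mathcal H$ is countable, and the law of each $x_t^H$ has at most countably many atoms. Choose $\theta\in\mathbb B(0,1)$ that is an atom of none of these laws. Then, with probability one,

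$$x_t^H\ne\theta\quad\text{for all }t\ge1\text{ and }H\in\mathcal H.\tag{7}$$

**Step 2: place the minimizer there.** Choose $z_n\in\mathbb Q^d$ with $\|z_n-\theta\|\le n^{-2}$ for every $n\ge1$. Set $f=\sup_n\varphi_n$ and $H_N=\max_{n\le N}\varphi_n\in\mathcal H$. With $a(x)=\|x-\theta\|$, the triangle inequality gives

$$\Big(1+\frac1n\Big)a-\frac4{n^2}\le\varphi_n\le\Big(1+\frac1n\Big)a.$$

Thus $f$ is convex and $2$-Lipschitz, and $a\le f\le2a$. In particular, $\inf f=f(\theta)=0$ and $f(0)\le2$.

Let $x\ne\theta$. Any integer $m>4/a(x)$ satisfies $\varphi_m(x)>a(x)$. By continuity, there is $M\ge m$ such that $\varphi_m>(1+1/M)a$ on a neighborhood of $x$. On that neighborhood, $\varphi_n<\varphi_m$ for all $n>M$. Hence $f=H_N$ near $x$ for every $N\ge M$.

**Step 3: the minimizer is never queried.** Fix a seed satisfying (7), and suppose the run on $f$ first reaches $\theta$ at time $t$. For large $N$, the functions $f$ and $H_N$ agree near each of the $t-1$ earlier iterates. By locality and induction, the two runs have the same first $t$ iterates. Then $x_t^{H_N}=\theta$, contradicting (7).

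**Step 4: no other point is nearly stationary.** We control the constraint by an interior ball, a standard device also used by Ding & Yuan (2026). Let $x\ne\theta$, $g\in\partial f(x)$ and $a=a(x)$. Convexity gives $\langle g,x-\theta\rangle\ge f(x)\ge a$, so $1\le\|g\|\le2$. The point $u=\theta-rg/\|g\|$ lies in $\Omega$ and satisfies

$$\langle g,x-u\rangle\ge a+r\ge\|x-u\|.$$

This proves $\mathcal W(x,g)\ge r$. For $p=\mathcal G(x,g,\gamma)$, inequality (2) with $z=x-\gamma g$ reads $\langle p-g,\,u-x+\gamma p\rangle\le0$. Therefore

$$a+r\le\langle g,x-u\rangle\le\langle p,\,x-u+\gamma g\rangle\le\|p\|(a+r+2\gamma),$$

and so $\|p\|\ge r/(r+2\gamma)$. $\square$

## C. Convergence Analysis of ZOSPGD Methods

### C.1. Proof of Theorem 5.2

Use the notation of Lemma 5.1 and put $P=S/\gamma$, so that $\Lambda S\le3P/4$. Inequality (2), with $z=x_{R-1}-\gamma v$ and $u=x_{R-1}$, gives $\|s\|^2\le\gamma\langle-v,s\rangle$. By (3),

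$$P^2\le\frac{GB}{\gamma T}+\sigma P+\frac34P^2,\qquad\text{hence}\qquad P\le2\sqrt{\frac{GB}{\gamma T}}+4\sigma.$$

Since $x_R=\Pi(x_{R-1}-\gamma v)$ and $\Pi$ is nonexpansive,

$$\|\mathcal G(x_R,\nabla F_\delta(x_R),\gamma)\|\le\frac{\|s\|}\gamma+\|\nabla F_\delta(x_R)-v\|.$$

By (4), the right side has expectation at most $\frac52P+2\sigma$, which gives the stated bound. Finally, $\gamma\Lambda=1/(2c)$ for MB and $\gamma\Lambda\le3/4$ for VR. Substituting the stepsizes gives (5). $\square$

### C.2. Proof of Corollary 5.3

For a large absolute constant $C$, take

$$T=\left\lceil\frac{C\kappa G^2B}{\delta\epsilon^2}\right\rceil,\qquad b_1=\left\lceil\frac{CdG^2}{\epsilon^2}\right\rceil.$$

Then (5) is at most $\epsilon$, and $\nabla F_\delta(x_R)\in\partial_\delta F(x_R)$ by Lemma 3.3(a). The condition on $\epsilon$ ensures that rounding costs at most a factor of two and that $T\ge\kappa G/\epsilon$.

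MB makes $2Tb_1$ queries. For VR, take $b_2=q=\lceil\sqrt{b_1}\rceil$, so that $q=\mathcal O(\sqrt d\,G/\epsilon)=\mathcal O(T)$. It makes at most $2b_1\lceil T/q\rceil+4qT=\mathcal O(qT)$ queries. Substitution gives both counts. $\square$

## D. Convergence Analysis of ZOSFW Methods

### D.1. Proof of Theorem 5.4

Here $S\le\gamma B$. The maximum defining $\mathcal W(x_R,v)$ is attained at $u_{R-1}$, and $u_{R-1}-x_R=(1-\gamma)s/\gamma$. Since $\mathcal W(x_R,\cdot)$ is $B$-Lipschitz,

$$\mathcal W(x_R,\nabla F_\delta(x_R))\le\frac{1-\gamma}\gamma\langle-v,s\rangle+B\|\nabla F_\delta(x_R)-v\|.$$

By (3) and (4), the right side has expectation at most

$$\frac{(1-\gamma)GB}{\gamma T}+3B(\sigma+\gamma\Lambda B).$$

For the stated stepsize, the first term is at most $GB\sqrt{\kappa B/(\delta T)}$; it vanishes when $\gamma=1$. Since $\Lambda\le3\kappa G/(2\delta)$, the term $3\gamma\Lambda B^2$ is at most $9/2$ times the same quantity. This gives (6). $\square$

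### D.2. Proof of Corollary 5.5

Bound (6) is $B$ times bound (5). Use the parameters of Appendix C.2 with $\epsilon/B$ in place of $\epsilon$, and note that each iteration makes one LMO call. $\square$
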